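# Square-Root Weights and the Average-Case Round Complexity of Distributed Dual Coordinate Ascent with Imbalanced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the aggregation weights of dual coordinate ascent on a tree should depend on the local data sizes. We study ridge regression with arbitrary unit-norm features and labels drawn from the ridge prior. With exact local solves, the area under the expected relative duality-gap curve depends only on the weights and the data shares $p_k$, up to a quarter of a round. Proportional and uniform weights tie, and square-root weights are best. A recursive version holds, within absolute constants, on every tree with stochastic local solvers. We then determine the minimax error of all span methods after any number of rounds, up to an absolute constant. Reaching a small error $\varepsilon$ takes $\Theta\big(\sum_k\sqrt{p_k(1-p_k)/\varepsilon}\big)$ rounds. For a root with two children, our bounds agree to within one round.

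## 1. Introduction

Training data are often stored at many sites, whose results reach a central station through a hierarchy of intermediate nodes. Communication at the top of this hierarchy is expensive, and the sites rarely hold equal amounts of data. Every aggregating node must therefore decide how much weight each child receives.

Cho, Lai and Xu [1] addressed this with generalized distributed dual coordinate ascent on a tree (GDCA-Tree), weighting each child in proportion to its data. Their analysis, like that of its predecessors [2, 3], bounds the dual error for the worst possible labels. Such bounds deteriorate as the regularization vanishes. Their experiments instead display the duality gap along one run.

In this paper, we examine that duality-gap curve for typical labels and arbitrary features. Its area obeys a sum rule from which the features, the dimension and the regularization disappear (Theorem 4.2). The rule suggests an accelerated method that uses square-root weights throughout and the proportional weights of [1] exactly once, in its last round (Theorem 4.3). For every split of the data, no span method improves on this guarantee by more than an absolute constant (Theorem 4.5).

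**Notations:** For an index set $Q$, $y_Q$ is a subvector, $X_Q$ is a column submatrix of the data matrix, and $H_Q$ is a principal submatrix of a square matrix $H$. The complement of $Q$ is $\overline Q$. We write $\|v\|_H^2=v^\top Hv$, $\oplus$ for a block-diagonal sum, and $\preceq$ for the semidefinite order. Vectors indexed by $Q$ are padded with zeros when needed.

## 2. Problem Formulation

The columns of $X\in\mathbb R^{d\times m}$ are unit vectors stored at the leaves of a tree. We identify a node with the set $Q$ of indices stored below it. The root has $K\ge2$ children $[1],\dots,[K]$, with shares $p_k=|[k]|/m>0$. For $\lambda>0$, we minimize

$$P(w)=\frac\lambda2\|w\|^2+\frac1{2m}\|X^\top w-y\|^2 .$$

Denote the minimizer by $w^\star$ and the minimum by $P^\star$. Put $\mu=\lambda m$, $h=1+\mu$ and $H=X^\top X+\mu I$, so that $H_{ii}=h$. After dividing the dual variable of [1] by $\mu$, the dual objective is $D(a)=\lambda(y^\top a-\frac12a^\top Ha)$, with primal point $w=Xa$. In terms of the error $e=H^{-1}y-a$ and the residual $r=He$, direct expansion gives

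$$P(Xa)-D(a)=\frac{\|r\|^2}{2m},\qquad P(Xa)-P^\star=\frac{r^\top(I-\mu H^{-1})r}{2m}.\tag{1}$$

We assume nothing further about the features or their placement. The labels follow the model for which $w^\star$ is the posterior mean.

**Assumption 2.1.** $y=X^\top w^\circ+\eta$, where $w^\circ\sim\mathcal N(0,I)$ and $\eta\sim\mathcal N(0,\mu I)$ are independent.

Theorems 4.2 and 4.3 use only the consequence $\mathbb E\,yy^\top=H$. All our results concern the squared loss.

## 3. Review of Distributed Algorithms in the Worst Case and the Average Case

In GDCA-Tree [1], a *call* to a non-root node $Q$ consists of $T_Q$ *steps*.

- A step of a leaf maximizes $D$ over one uniformly chosen coordinate in $Q$ (LocalSDCA).
- A step of an internal node calls its children $Q_k$ independently from the current point. It adds their increments with weights $\beta_k>0$, where $\sum_k\beta_k=1$.

We allow $T_Q=\infty$, meaning exact maximization over $Q$. A *round* is one step of the root, and the run starts at $a=0$. Uniform weights are used in [2, 3], and $\beta_k=|Q_k|/|Q|$ is proposed in [1].

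For worst-case objectives with condition number $\kappa$, span methods need $\Theta(\sqrt\kappa\log(1/\varepsilon))$ rounds [4]. Without strong convexity, the bound in [4] has order $\|w^\star\|/\sqrt\varepsilon$. Accelerated CoCoA+ [5] has an $O(1/t^2)$ rate whose constant involves the local parts of the optimal dual solution. Under Assumption 2.1, these solution-dependent constants can grow with the dimension.

Average-case acceleration has been studied for a given spectral density [6], and optimal one-shot averaging weights for random designs [7]. The closest work concerns Gaussian-process solvers. Lin et al. [8] exploit the data-independent identity $\mathbb E\|H^{-1}y\|_H^2=m$. Rathore et al. [9] obtain condition-number-free convergence along leading spectral directions, using spectral decay and specially sampled blocks. We know of no earlier average-case round complexity for arbitrary features and a prescribed partition.

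Several of our tools are borrowed. The tie between uniform and proportional allocation, with a square-root optimum, appears in peer-to-peer replication [10]. Square-root sampling is used in accelerated coordinate descent [11]. Our telescoping argument follows Nesterov [12], and our acceleration polynomial is that of the $\nu$-method with $\nu=1/2$ [13]. The lower bound adapts symmetrization [14], as used for the approximate degree of OR [15], together with Špalek's interpolation nodes [16].

## 4. Average-case analysis of dual coordinate ascent in a tree network

We address two questions. (Q1) How does the expected duality-gap curve of GDCA-Tree depend on its weights? (Q2) With the best use of the rounds, how many does a given split of the data require?

For (Q1), define four numbers at each node, from the leaves upward:

$$(U_Q,b_Q)=\begin{cases}(|Q|^2,\ |Q|)&\text{if $Q$ is a leaf},\\ \big(\sum_kJ_{Q_k}/\beta_k,\ \max_kc_{Q_k}\big)&\text{otherwise},\end{cases}$$

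$$J_Q=\frac{U_Q}{T_Q}+\Big(1-\frac1{T_Q}\Big)|Q|,\qquad c_Q=\frac{b_Q}{T_Q}+1-\frac1{T_Q}.$$

At the root only the first two are needed, and we call them $U$ and $b$. None of these numbers depends on $X$ or $\lambda$.

Consider a random increment $\Delta$ supported on $Q$, applied at a fixed error $e$. Its *noise* is $\xi=\Delta-\mathbb E\Delta$, and its *progress* is $\pi=\|e\|_H^2-\mathbb E\|e-\Delta\|_H^2$. We say it has *type* $(C,c)$ if $C\succeq H_Q$ and, for every $e$,

$$\mathbb E\Delta=C^{-1}(He)_Q,\qquad \mathbb E\|\xi\|_{H_Q}^2\le\pi,\qquad \mathbb E\|\xi\|_C^2\le c\pi .$$

**Proposition 4.1.** *A step of $Q$ has type $(B_Q,b_Q)$ and a call has type $(C_Q,c_Q)$, for matrices satisfying*

$$\tfrac12hU_Q\le\operatorname{tr}B_Q\le hU_Q,\qquad \tfrac12hJ_Q\le\operatorname{tr}C_Q\le hJ_Q .$$

*Proof.* We use induction from the leaves.

*A step of a leaf.* Take $B_Q=h|Q|I$, which dominates $H_Q$ because $\operatorname{tr}H_Q=h|Q|$. The step adds $r_i/h$ to coordinate $i$, so its mean is $B_Q^{-1}r_Q$. Also $\pi=\mathbb E\,r_i^2/h=\mathbb E\|\Delta\|_{H_Q}^2$ and $\mathbb E\|\Delta\|_{B_Q}^2=|Q|\pi$. Centering only decreases these second moments.

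*A step of an internal node.* Take $B_Q=\bigoplus_kC_{Q_k}/\beta_k$, which gives the required mean and trace. Convexity gives $\|\sum_kv_k\|_H^2\le\sum_k\|v_k\|_H^2/\beta_k$, so $B_Q\succeq H_Q$. It also gives $\pi\ge\sum_k\beta_k\pi_k$, where $\pi_k$ is the progress of child $k$. The children's noises $\xi_k$ are independent, so

$$\mathbb E\|\xi\|_H^2=\sum_k\beta_k^2\,\mathbb E\|\xi_k\|_H^2\le\pi,\qquad \mathbb E\|\xi\|_{B_Q}^2=\sum_k\beta_k\,\mathbb E\|\xi_k\|_{C_{Q_k}}^2\le b_Q\pi .$$

*A call.* If $T=T_Q$ is infinite, take $C_Q=H_Q$; there is no noise. Otherwise put $A=B_Q^{-1}H_Q$. This matrix is self-adjoint for both the $B_Q$ and the $H_Q$ inner product, with spectrum in $(0,1]$. The local error $z=H_Q^{-1}(He)_Q$ evolves by $z_s=(I-A)z_{s-1}-\xi_s$, where $\xi_s$ is the noise of step $s$. Since $\Delta=z_0-z_T$, the mean has the required form with

$$C_Q=H_Q\big(I-(I-A)^T\big)^{-1}\succeq H_Q .$$

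For $x\in(0,1]$ and $u=1-x$,

$$\frac1{1-u^T}-\frac1{Tx}=\frac1T\sum_{j=1}^{T-1}\frac{1-u^j}{1-u^T}.$$

The $j$-th summand lies in $[j/T,1]$. As $H_QA^{-1}=B_Q$, we get

$$\frac{B_Q}T+\frac12\Big(1-\frac1T\Big)H_Q\preceq C_Q\preceq\frac{B_Q}T+\Big(1-\frac1T\Big)H_Q,\tag{2}$$

which proves the trace bounds.

The noise of the call is $\sum_s(I-A)^{T-s}\xi_s$. Its terms are martingale differences, $I-A$ contracts both norms, and the expected progress of the steps sums to $\pi$. Hence its second moment is at most $\pi$ in the $H_Q$ norm and at most $b_Q\pi$ in the $B_Q$ norm. By (2), it is at most $c_Q\pi$ in the $C_Q$ norm. ∎

Let $g_t$ be the expected duality gap after $t$ rounds, divided by its initial value $h/2$.

**Theorem 4.2.** *For every tree, every $X$ and every $\lambda$, the sequence $g_t$ is nonincreasing and*

$$\frac U{4m}\le\sum_{t\ge0}g_t\le\frac Um+b.\tag{3}$$

*If the children of the root solve exactly and have weights $\beta_k$, then*

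$$\sum_{t\ge0}g_t=\frac12\sum_{k=1}^K\frac{p_k}{\beta_k}+\theta\qquad\text{for some }\theta\in\big[\tfrac14,\tfrac12\big].\tag{4}$$

*Proof.* After $t$ rounds, $e_t=M_te_0$ for a random matrix $M_t$ independent of the labels. Let $M^\dagger=H^{-1}M^\top H$ be the adjoint for the $H$ inner product. A coordinate step or an exact solve acts on $e$ as an $H$-orthogonal projection. The property that $M$ and $M^\dagger$ have the same law is preserved by convex combinations of independent matrices and by products of i.i.d. matrices. Therefore $M_t$ has this property.

Since $\mathbb E\,e_0e_0^\top=H^{-1}$,

$$\mathbb E\|r_t\|^2=\mathbb E\operatorname{tr}(HM_tH^{-1}M_t^\top H)=\sum_{i=1}^m\mathbb E\|M_t^\dagger u_i\|_H^2=\sum_{i=1}^m\mathbb E\|M_tu_i\|_H^2,\tag{5}$$

where $u_i$ is the $i$-th coordinate vector. The left side equals $hm\,g_t$. Every round contracts the $H$ norm, so $g_t$ is nonincreasing.

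By (5), it suffices to study runs from a deterministic error $e_0$. Let $B$ be the root's matrix from Proposition 4.1, and let $A=B^{-1}H$. Then

$$\mathbb E\|e_{t+1}\|_B^2=\mathbb E\|e_t\|_B^2-2\,\mathbb E\|e_t\|_H^2+\mathbb E\|Ae_t\|_B^2+\mathbb E\|\xi_t\|_B^2.\tag{6}$$

We have $\|Ae\|_B^2\le\|e\|_H^2$. The total progress is at most $\|e_0\|_H^2$, so $\sum_t\mathbb E\|\xi_t\|_B^2\le b\|e_0\|_H^2$. Summing (6) gives

$$\sum_t\mathbb E\|e_t\|_H^2\le\|e_0\|_B^2+b\|e_0\|_H^2 .$$

In particular, $e_t\to0$ in mean square. Dropping the last two terms of (6) and summing again gives the lower bound $\frac12\|e_0\|_B^2$. Adding over $e_0=u_i$ and dividing by $hm$ proves (3).

With exact children there is no noise, $B=\bigoplus_kH_{[k]}/\beta_k$, and $\operatorname{tr}B=hm\sum_kp_k/\beta_k$. For $x\in(0,1]$,

$$\sum_{t\ge0}(1-x)^{2t}=\frac1{2x}+\frac1{2(2-x)},$$

and the last term lies in $[\frac14,\frac12]$. Applying this to $A$ in (5) proves (4). ∎

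The features thus determine the shape of the curve, but have little influence on its area. A slowly decaying mode starts with a correspondingly small residual. Monotonicity also gives $g_t\le(U/m+b)/(t+1)$, with no condition number.

### 4.1 Determining the weights $\beta_k$

In (4), both $\beta_k=1/K$ and $\beta_k=p_k$ give $\sum_kp_k/\beta_k=K$. Replacing uniform weights by proportional ones therefore changes the area by at most $1/4$, however imbalanced the data are.

By Cauchy–Schwarz, the minimum of this sum is $(\sum_k\sqrt{p_k})^2$, attained at $\beta_k\propto\sqrt{p_k}$. The gain can have order $K$. If one child holds a share $1-1/K$ and the others divide the rest equally, the minimum is below $4$.

On a general tree, $U$ is minimized by one upward pass with

$$\beta_k=\frac{\sqrt{J_{Q_k}}}{\sum_j\sqrt{J_{Q_j}}}.\tag{7}$$

Unrolling the recursion gives $b=1+\max_Q(|Q|-1)/\overline T_Q$, where $Q$ ranges over leaves and $\overline T_Q$ counts the steps of $Q$ per round. If every leaf has $\overline T_Q\ge|Q|$, then $b\le2\le2U/m$. By (3), the weights (7) are then within a factor $12$ of the best fixed weights for the given features, at any depth.

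Rule (7) also shows when proportional weights are appropriate. Leaves that take one step have $J_Q=|Q|^2$, and (7) is then the rule of [1]. Leaves that take $T_Q=|Q|$ steps have $J_Q=2|Q|-1$, which calls for square-root weights.

### 4.2 Acceleration with square-root weights

Area alone does not determine the time needed for a given accuracy, so we turn to (Q2). From now on, work inside the subtree of a child is free, and only rounds are counted.

With few rounds available, it can pay to ignore very small children. For a set $\mathcal A$ of active children, define

$$S_{\mathcal A}=\sum_{k\in\mathcal A}\sqrt{p_k(1-p_k)},\qquad \Phi_t=\min_{\mathcal A}\Big(\frac{S_{\mathcal A}^2}{t^2}+\sum_{k\notin\mathcal A}p_k\Big).$$

> **Algorithm 1** (input: $t\ge1$ and $\mathcal A$).
>
> 1. Set $\beta_k=\sqrt{p_k(1-p_k)}/S_{\mathcal A}$ for $k\in\mathcal A$. Let $\Gamma$ and $\Omega$ be block diagonal, with blocks $\beta_kH_{[k]}^{-1}$ and $p_kH_{[k]}^{-1}$ for $k\in\mathcal A$, and zero elsewhere.
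> 2. From $a_{-1}=a_0=0$, for $n=0,\dots,t-2$, compute
> $$a_{n+1}=a_n+\frac{2n-1}{2n+3}(a_n-a_{n-1})+\frac{4(2n+1)}{2n+3}\,\Gamma r_n .$$
> 3. Output $a_t=a_{t-1}+\Omega r_{t-1}$ and $w_t=Xa_t$.

The vector $H_{[k]}^{-1}r_{[k]}$ is the increment of an exact call to child $k$. The root maintains $Xa_n$, so each child sends and receives one $d$-vector per round, as in GDCA-Tree.

**Theorem 4.3.** *Let $\delta=S_{\mathcal A}/(2t-1)+(\sum_{k\notin\mathcal A}p_k)^{1/2}$. For every $X$ and $\lambda$, Algorithm 1 satisfies*

$$g_t\le\delta^2,\qquad \mathbb E[P(w_t)-P^\star]\le\delta^2/2 .$$

*In particular, the best $\mathcal A$ gives $\mathbb E[P(w_t)-P^\star]\le\Phi_t$.*

*Proof.* Define polynomials by

$$q_n(\sin^2\vartheta)=\frac{\sin((2n+1)\vartheta)}{(2n+1)\sin\vartheta}.\tag{8}$$

For $n\ge0$, $q_n$ has degree $n$ and $q_n(0)=1$. On $[0,1]$ it satisfies $|q_n|\le1$ and $xq_n(x)^2\le(2n+1)^{-2}$. Moreover, $q_{-1}=q_0=1$ and

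$$(2n+3)q_{n+1}=2(2n+1)(1-2x)q_n-(2n-1)q_{n-1}.$$

Hence $r_{t-1}=q(H\Gamma)y$, where $q=q_{t-1}$.

Let $R=\mathbb E\,r_{t-1}r_{t-1}^\top$ and $\widetilde A=\Gamma^{1/2}H\Gamma^{1/2}$. The convexity inequality in Proposition 4.1 puts the spectrum of $\widetilde A$ in $[0,1]$. Therefore

$$R=H^{1/2}q(H^{1/2}\Gamma H^{1/2})^2H^{1/2}\preceq H,\qquad \Gamma^{1/2}R\,\Gamma^{1/2}=\widetilde A\,q(\widetilde A)^2\preceq\frac I{(2t-1)^2}.$$

Writing $Q$ for the indices held by active children, we obtain

$$R_Q\preceq\frac1{(2t-1)^2}\bigoplus_{k\in\mathcal A}\frac{H_{[k]}}{\beta_k},\qquad R_{\overline Q}\preceq H_{\overline Q}.\tag{9}$$

The last round multiplies the residual by $V=I-H\Omega$. For $\sigma\in\{0,\mu\}$, put $\Xi=V^\top(I-\sigma H^{-1})V\succeq0$. By (1), we must bound $\mathbb E\,r_{t-1}^\top\Xi r_{t-1}/(2m)$.

Fix $k\in\mathcal A$. The $k$-th block column of $V$ has diagonal block $(1-p_k)I$ and other blocks $-p_kX_{[j]}^\top X_{[k]}H_{[k]}^{-1}$. Since $X_{[k]}H_{[k]}^{-1}X_{[k]}^\top\preceq I$,

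$$\operatorname{tr}\big((V^\top V)_{[k]}H_{[k]}\big)\le(1-p_k)^2hmp_k+p_k^2m(1-p_k).$$

Next, $V^\top H^{-1}V=H^{-1}-2\Omega+\Omega H\Omega$. Because $(H^{-1})_{[k]}\succeq(H_{[k]})^{-1}$, its $k$-th diagonal block dominates $(1-p_k)^2(H_{[k]})^{-1}$. As $h-\sigma\ge1$, these bounds give

$$\operatorname{tr}(\Xi_{[k]}H_{[k]})\le(h-\sigma)\,m\,p_k(1-p_k).$$

On the inactive indices, $\Xi_{\overline Q}=I-\sigma(H^{-1})_{\overline Q}$. The same inverse inequality gives $\operatorname{tr}(\Xi_{\overline Q}H_{\overline Q})\le(h-\sigma)|\overline Q|$.

Split $r_{t-1}$ into its parts on $Q$ and $\overline Q$. Minkowski's inequality and (9) yield

$$\big(\mathbb E\,r_{t-1}^\top\Xi r_{t-1}\big)^{1/2}\le\sqrt{(h-\sigma)m}\;\delta .$$

Taking $\sigma=0$ and $\sigma=\mu$ proves the two bounds. The last claim follows from $(u+v)^2\le2u^2+2v^2$ and $2t-1\ge t$. ∎

### 4.3 Number of rounds required with imbalanced data

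Some restriction on algorithms is necessary, since the children could otherwise send their data. We use a span model in the spirit of [4].

Set $\mathcal W_0=\{0\}$. Let $\mathcal V_{k,t}$ be the smallest subspace of $\mathbb R^d$ that contains $\mathcal W_{t-1}$ and, for every leaf $Q\subseteq[k]$, contains $X_Qy_Q$ and is invariant under $X_QX_Q^\top$. Put $\mathcal W_t=\sum_k\mathcal V_{k,t}$. A *$t$-round span method* is one whose output satisfies $\mathbb E[w\mid X,y]\in\mathcal W_t$.

The number of messages is unlimited, and the coefficients may depend on all the data. Local gradients and local proximal steps are allowed. So is Algorithm 1, because

$$X_QH_Q^{-1}r_Q=(X_QX_Q^\top+\mu I)^{-1}X_Qr_Q,\qquad X_Qr_Q=X_Qy_Q-X_QX_Q^\top w-\mu X_Qa_Q .$$

GDCA-Tree is included too, since a LocalSDCA step changes $X_Qa_Q$ by $X_Qr_Q/(h|Q|)$ on average. By Jensen's inequality, every span method has worst-case expected error at least

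$$\mathcal E_t=\sup_{d,X}\ \mathbb E\Big[\min_{w\in\mathcal W_t}P(w)-P^\star\Big].$$

Below, limits are taken as $m\to\infty$ and $\lambda\to0$, at any relative speed. The tree, the shares of its leaves and $t$ stay fixed. We first reduce the problem to one about projections.

**Proposition 4.4.** *Let $\Pi_1,\dots,\Pi_K$ be orthogonal projections on $\mathbb R^{d_0}$, of ranks $n_k$. Let $\mathcal M_t$ be the span of their products with between $1$ and $t$ factors. Then*

$$\liminf\mathcal E_t\ \ge\ \Psi:=\frac12\min_{M\in\mathcal M_t}\sum_{k:\,n_k>0}\frac{p_k}{n_k}\|\Pi_k(I-M)\|_F^2 .$$

*Proof.* Fix $n$ and use the feature space $\mathbb R^{d_0\times n}\oplus\mathbb R$. A leaf $Q\subseteq[k]$ stores $\chi_Q=\lfloor|Q|/(nn_k)\rfloor$ copies of an orthonormal basis of $\{Z:\Pi_kZ=Z\}$, with $\chi_Q=0$ if $n_k=0$. Its remaining data points equal the unit vector of the spare coordinate.

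On the matrix part, $X_QX_Q^\top$ acts as $Z\mapsto\chi_Q\Pi_kZ$. The matrix part of $X_Qy_Q$ is $\chi_Q\Pi_kZ^\circ+Z_Q$, where $Z^\circ$ is the matrix part of $w^\circ$ and $Z_Q$ depends only on $\eta$.

Let $O$ be the $n\times n$ projection onto the orthogonal complement of the rows of all the $Z_Q$. It is independent of $Z^\circ$ and has rank at least $n-Ld_0$, where $L$ is the number of leaves.

We claim that the matrix part $Z$ of every $w\in\mathcal W_t$ satisfies $ZO=MZ^\circ O$ for some $M\in\mathcal M_t$. This holds for $t=0$ with $\mathcal M_0=\{0\}$. For the induction step, consider the vectors with

$$ZO\in(\mathcal M_{t-1}+\Pi_k\mathcal M_{t-1}+\mathbb R\Pi_k)Z^\circ O .$$

They form a subspace with all the properties defining $\mathcal V_{k,t}$, which proves the claim.

Put $\chi_k=\sum_{Q\subseteq[k]}\chi_Q$, the sum being over leaves. Every $w\in\mathcal W_t$ then satisfies

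$$\|X^\top(w-w^\circ)\|^2\ge\sum_k\chi_k\|\Pi_k(I-M)Z^\circ O\|_F^2\ge\lambda_{\min}(Z^\circ OZ^{\circ\top})\sum_k\chi_k\|\Pi_k(I-M)\|_F^2 .$$

Here $\chi_k/m\to p_k/(nn_k)$ whenever $n_k>0$. The matrix $Z^\circ OZ^{\circ\top}$ dominates a $d_0\times d_0$ Wishart matrix with $n-Ld_0$ degrees of freedom. By the law of large numbers and Fatou's lemma, its least eigenvalue has mean at least $(1-\epsilon_n)n$, where $\epsilon_n\to0$.

Finally, $w^\circ-w^\star$ has covariance $\mu(XX^\top+\mu I)^{-1}$, so $\mathbb E\|X^\top(w^\circ-w^\star)\|^2/m\le\lambda d\to0$. Also $P(w)-P^\star\ge\|X^\top(w-w^\star)\|^2/(2m)$. Minkowski's inequality gives $\liminf\mathcal E_t\ge(1-\epsilon_n)\Psi$. Now let $n\to\infty$. ∎

**Theorem 4.5.** *For every tree, all shares and every $t\ge1$,*

$$\mathcal E_t\le\Phi_t\qquad\text{and}\qquad\liminf\mathcal E_t\ge10^{-5}\,\Phi_t .$$

*If $K=2$, then*

$$\mathcal E_t\le\frac{2p_1p_2}{(2t-1)^2}\qquad\text{and}\qquad\liminf\mathcal E_t\ge\frac{2p_1p_2}{(2t+1)^2}.$$

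*Proof.* The upper bounds follow from Theorem 4.3. For the lower bounds we construct projections for Proposition 4.4.

*Step 1: pairing the children.* Put $\tau^2=\Phi_t/(400t^2)>0$. Each child with $p_k\ge\tau^2$ forms a *unit*. Group the other children greedily into units of total share in $[\tau^2,2\tau^2)$, leaving a share less than $\tau^2$ unused. Order the shares of the units as $\rho_1\ge\rho_2\ge\cdots$, and pair unit $2j-1$ with unit $2j$. Set

$$N_j=\lfloor\sqrt{\rho_{2j}}/\tau\rfloor\ge1,\qquad N=\sum_jN_j,\qquad \zeta=\sum_{i\ge2}\sqrt{\rho_i}.$$

Both units of pair $j$ have share at least $\tau^2N_j^2$, and $N\ge\zeta/(4\tau)$.

We claim that $N\ge2t^2$. Otherwise $\zeta<8t^2\tau$. Take $\mathcal A=\{k:p_k\ge\tau^2\}$. Counting the grouped units after the first, possibly the first unit, and the unused share gives

$$\sum_{k\notin\mathcal A}p_k\le\sqrt2\,\tau\zeta+2\tau^2+\tau^2\le15t^2\tau^2 .$$

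The first unit contributes at most $\sqrt{1-\rho_1}\le\sqrt{\zeta^2+\tau^2}$ to $S_{\mathcal A}$, so $S_{\mathcal A}\le2\zeta+\tau\le17t^2\tau$. Thus $\Phi_t\le304t^2\tau^2$, contradicting the choice of $\tau$.

*Step 2: interpolation.* Use the $t+1$ nodes $\{1^2,2^2,\dots,t^2\}\cup\{2\}$, all at most $N$. Let $\gamma_\ell$ be their Lagrange coefficients at zero, so that $\varphi(0)=\sum_\ell\gamma_\ell\varphi(\ell)$ whenever $\deg\varphi\le t$. They are nonzero rationals, and

$$|\gamma_{i^2}|=\frac2{|i^2-2|}\cdot\frac{2(t!)^2}{(t-i)!\,(t+i)!}\le\frac4{|i^2-2|}.$$

These bounds sum to at most $8$. Since $\sum_\ell\gamma_\ell=1$, we have $|\gamma_2|\le9$. Hence $\Lambda:=\sum_\ell|\gamma_\ell|\le17$.

*Step 3: the projections.* Partition $\{1,\dots,N\}$ into sets $Y_j$ of sizes $N_j$. For a subset $Y$, put $s_j=|Y\cap Y_j|/N_j$. A *cell of type $Y$* is a Euclidean space with an orthonormal basis consisting of $f_0$ and one vector $f_j$ per pair. In this cell, the two units of pair $j$ project onto the respective unit vectors

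$$v_j^\pm=\sqrt{s_j}\,f_0\pm\sqrt{1-s_j}\,f_j$$

if $s_j>0$, and act as zero otherwise.

Take an orthogonal sum of cells. For each node $\ell$ and each $Y$ of size $\ell$, include

$$\frac{\nu\,|\gamma_\ell|}{\Lambda\,\ell\binom N\ell}$$

cells of type $Y$, where the integer $\nu$ clears all denominators. Every child in a paired unit receives that unit's projection. All other children receive zero. The two projections of pair $j$ have the same positive rank, which is at most

$$\sum_{\text{cells}}|Y\cap Y_j|=\nu N_j/N.\tag{10}$$

*Step 4: a low-degree polynomial.* Consider the $(f_0,f_0)$ entry of a product of projections in one cell. We have

$$\langle f_0,v_j^\pm\rangle=\sqrt{s_j},\qquad\langle v_j^+,v_j^-\rangle=2s_j-1,$$

while vectors from different pairs $i,j$ have inner product $\sqrt{s_is_j}$.

Split the product into maximal runs belonging to a single pair. The entry factors over the runs. A run of pair $j$ with $c$ sign changes contributes $s_j(2s_j-1)^c$, whose degree is at most the length of the run. This formula also holds when $s_j=0$.

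Consequently, for $M\in\mathcal M_t$, the $(f_0,f_0)$ entry of $I-M$ in a cell of type $Y$ is a polynomial $F(Y)$ of degree at most $t$ in the indicator variables of $Y$, with $F(\emptyset)=1$.

Let $\varphi(\ell)$ be the average of $F$ over sets of size $\ell$. A monomial in $i$ distinct indicators averages to $\binom\ell i/\binom Ni$. Thus $\varphi$ is a polynomial of degree at most $t$ with $\varphi(0)=1$.

*Step 5: the bound.* Since $v_j^++v_j^-=2\sqrt{s_j}f_0$, each cell satisfies

$$\|(I-M)^\top v_j^+\|^2+\|(I-M)^\top v_j^-\|^2\ge2s_jF(Y)^2 .$$

By (10), each unit of pair $j$ has share divided by rank at least $\tau^2N_jN/\nu$. Using $\sum_jN_js_j=|Y|$ and then Jensen's inequality twice, we obtain, for the minimizing $M$,

$$\Psi\ge\frac{\tau^2N}\nu\sum_{\text{cells}}|Y|F(Y)^2\ge\tau^2N\sum_\ell\frac{|\gamma_\ell|}\Lambda\varphi(\ell)^2\ge\frac{\tau^2N}{\Lambda^2}\ge\frac{\Phi_t}{200\cdot17^2}>10^{-5}\Phi_t .$$

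*Step 6: two children.* Treat the children as one pair. Use cells whose parameter $s$ takes the values

$$\bar s_i=\sin^2\frac{(2i+1)\pi}{2(2t+1)},\qquad i=0,\dots,t.$$

The Lagrange coefficients $\bar\gamma_i$ of these nodes at zero have signs $(-1)^i$. By (8), $q_t(\bar s_i)=(-1)^i/((2t+1)\sqrt{\bar s_i})$. Interpolating $q_t$ at zero shows that the numbers

$$\omega_i=\frac{|\bar\gamma_i|}{(2t+1)\sqrt{\bar s_i}}$$

sum to one. For any polynomial $F$ of degree at most $t$ with $F(0)=1$,

$$1\le\sum_i|\bar\gamma_iF(\bar s_i)|\le(2t+1)\Big(\sum_i\omega_i\bar s_iF(\bar s_i)^2\Big)^{1/2}.$$

Take the cells in proportions approaching $\omega_i$. Both ranks equal the number of cells. As in Step 4, the $(f_0,f_0)$ entry of $I-M$ is such a polynomial $F(s)$. Cauchy–Schwarz gives, in each cell,

$$p_1\|(I-M)^\top v^+\|^2+p_2\|(I-M)^\top v^-\|^2\ge4p_1p_2\,sF(s)^2 .$$

Proposition 4.4 now gives $\liminf\mathcal E_t\ge2p_1p_2/(2t+1)^2$. ∎

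Write $S=\sum_{k=1}^K\sqrt{p_k(1-p_k)}$. Ignoring a child saves at most $2S\sqrt{p_k}/t^2$ in $\Phi_t$ and costs $p_k$. Hence $\Phi_t=S^2/t^2$ once $t^2\ge2S/\min_k\sqrt{p_k}$. For small $\varepsilon$, the number of rounds needed to guarantee expected error $\varepsilon$ for all features and all $\lambda$ is therefore

$$\Theta\Big(\frac1{\sqrt\varepsilon}\sum_{k=1}^K\sqrt{p_k(1-p_k)}\Big).$$

The function $S$ is symmetric and concave, with maximum $\sqrt{K-1}$ at equal shares. In this model, balanced data are thus the hardest case up to a constant, and strong imbalance reduces the number of rounds. We have not optimized the constant for $K\ge3$.

## 5. Numerical Examples

The table evaluates our formulas; it does not report simulations. The first row is the split at the root in both experiments of [1]. The next two rows attach the workers of those experiments directly to the root. The last row is a more skewed network.

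| Shares | $\sum_kp_k/\beta_k$, uniform or proportional | $\sum_kp_k/\beta_k$, square-root | $S^2$ | $S^2$, equal shares |
|---|---|---|---|---|
| 0.8 and 0.2 | 2 | 1.80 | 0.64 | 1 |
| 0.7 and three of 0.1 | 4 | 3.19 | 1.84 | 3 |
| 0.65 and seven of 0.05 | 8 | 5.62 | 4.01 | 7 |
| 0.9 and a hundred of 0.001 | 101 | 16.90 | 11.98 | 100 |

In the first row, square-root weights are $(2/3,1/3)$. Algorithm 1 uses $(1/2,1/2)$ until its last round and then $(0.8,0.2)$. Its expected error is at most $0.32/(2t-1)^2$ for all features and all $\lambda$, and no span method can guarantee less than $0.32/(2t+1)^2$.
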